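# Learning to Incentivize Information Acquisition by Letting the Agent Choose: Minimax Regret with Menus of Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal repeatedly pays an agent with $K$ effort levels to acquire information. Chen, Wu, Wu and Yang (2023) learn the optimal scoring rule with regret $\tilde O(K^2C_{\mathcal O}T^{2/3})$. They assume observable effort, $C_{\mathcal O}$ possible signals, and an oracle that induces every effort level. We show that all three assumptions can be dropped if the agent may choose his scoring rule from a menu before he starts work. The minimax regret is then

$$\Theta\big(\min\{T,\;K\log(2+\log_K T)\}\big).$$

The constants are absolute, so the regret depends on neither the number of states nor the number of signals. The menus contain no lotteries, and the algorithm tolerates inverse-polynomial errors in the agent's optimization. In hidden-action contract design a menu is a single proper scoring rule, so the same rate holds there. For adversarial contexts and an arbitrary finite model class $\mathcal F$, we obtain regret $O(\sqrt{KT\log|\mathcal F|})$, which is optimal up to a factor $\sqrt{\log T}$.

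## 1 Introduction

A fund hires an analyst to study one company after another and pays him according to the accuracy of his forecasts. The fund does not know which research methods he has, what they cost, or how informative they are. The analyst knows all three. If the fund dictates the terms of every job, it has to estimate these things from noisy reports. If it lets him choose among several sets of terms, it can also learn from his choice.

Chen et al. (2023) model the first arrangement. The principal posts a proper scoring rule, and the agent picks a costly experiment and reports his posterior. Their agent knows the information structure exactly, yet their principal relearns it from samples. In their Appendix A they observe that asking about the agent's belief makes scoring rules more powerful than contracts. We add a question at the start of the round and ask:

> *How fast can the principal learn the optimal scoring rule if the agent chooses the rule from a menu?*

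There are three obstacles. First, effort is hidden, and the best action may be induced by only a tiny part of an infinite-dimensional set of rules. Second, a choice gives only inequalities about costs, and a small error in a cost can cause a large loss of profit. Third, the agent picks the offer that is best for him, so an informative menu can be expensive.

Our algorithm keeps a lower estimate of the agent's utility for each rule. It attaches a flat wage to each rule so that, according to this estimate, all rules are equally attractive. The agent then picks the rule at which the estimate is most wrong, which searches the whole space in one round. These offers compete with a nearly optimal default, and they improve by small steps. The step at which the agent leaves the default reveals the cost of the action he has in mind. Each action therefore causes at most one expensive round per phase, while the accuracy improves doubly exponentially across phases.

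This gives the rate in the abstract, and we prove a matching lower bound for all $K$ and $T$ (Theorem 4.1). Without flat wages, regret $O(K\log T)$ is still achievable (Theorem 4.2). We also solve the menu version of the contextual problem proposed by Chen et al. (Theorem 4.5). Some change to their protocol is necessary: with one offer per round, no sublinear bound independent of states and signals exists even for $K=2$ (Lemma 3.1).

### 1.1 Related Work

**Learning Scoring Rules and Contracts.** Under the assumptions of Chen et al. (2023), Wang, Li and Wang (2025) find an $\epsilon$-optimal rule in $\tilde O(MK\epsilon^{-2})$ rounds, where $M$ counts the possible beliefs. For posted contracts with $d$ outcomes and unrestricted action sets, the minimax regret is $\tilde\Theta(T^{d/(d+1)})$ (Ai, Simchi-Levi and Zhong, 2026, following Zhu et al., 2023). For $K$ hidden actions, Bacchiocchi et al. (2024) obtain $\tilde O(d^KT^{4/5})$. Regret of order $\sqrt T$ is unavoidable already with two hidden actions (Poiani, Bernasconi and Celli, 2026). Feng et al. (2025) study linear contracts with linear contexts.

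**Menus and Elicitation.** The closest work is Han, Albert and Xu (2024), who study learning with menus in general principal-agent problems, including information acquisition. For an unknown type from an infinite set, they need observed actions, the oracle of Chen et al., and $O(K^2)$ rounds per bit of precision. They ask whether fewer rounds suffice. We use their idea that a small strictly convex menu reveals the distribution induced by the current action.

Papireddygari and Waggoner (2022) identify menus of contracts with scoring rules. Chambers and Lambert (2021) elicit beliefs about future beliefs. Lemma 3.2 gives such a score whose incentive is inverse-polynomial in the number of states. Pricing alternatives by a hypothesis, so that a choice answers an equivalence query, is an idea of Lahaie and Parkes (2004).

**Online Search.** Doubly logarithmic regret originates in posted pricing (Kleinberg and Leighton, 2003), and our phases follow their cautious search. Dütting et al. (2023) extend that rate to linear contracts with noiseless feedback. Mixing a contract with the principal's utility to make it robust is standard (Dütting, Roughgarden and Talgam-Cohen, 2021). Our contextual algorithm draws on halving with short certificates (Hellerstein et al., 1996) and on the random exploration of Helmbold, Littlestone and Long (2000).

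## 2 The Information Acquisition Model with Menus

### 2.1 Basics of the Model

The state space $\Omega$ has $d\ge2$ elements. The principal has finitely many decisions and a known utility $u(a,\omega)\in[0,1]$. Each of the agent's $K\ge2$ actions has a cost $c_k\ge0$ and induces a distribution $q_k$ of posterior beliefs $\sigma\in\Delta(\Omega)$. The $q_k$ are arbitrary, so signals may be continuous. As in Chen et al. (2023), the action may affect the state.

Let $\mathcal S$ be the set of proper scoring rules with values in $[0,1]$. We identify a rule with its expected truthful score $S(\sigma)=\mathbb E_{\omega\sim\sigma}S(\sigma,\omega)$. These functions are exactly the support functions of nonempty compact subsets of $[0,1]^\Omega$. Hence they are $1$-Lipschitz in $\ell_1$, and $\mathcal S$ is convex and compact in the sup norm.

The set $\mathcal S$ contains the constants in $[0,1]$ and the function $u(\sigma)=\max_a\mathbb E_{\omega\sim\sigma}u(a,\omega)$. Thus the payment cap is at least the range of the utility, as is usual in online contract design. The impossibility example of Chen et al. has utilities far above the cap and lies outside this normalization.

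An *offer* $R=S+w$ consists of a rule $S\in\mathcal S$ and a flat wage $w\in[0,2]$.

> **Information acquisition via a menu.** In round $t$:
> 1. The principal posts a finite menu of offers.
> 2. The agent signs one offer $R_t$ and privately takes an action $k_t$.
> 3. He obtains a belief $\sigma_t\sim q_{k_t}$ and reports it.
> 4. The principal decides, the state $\omega_t\sim\sigma_t$ is revealed, and she pays $R_t(\sigma_t,\omega_t)$.

The agent signs before he can learn anything about $\omega_t$. Reports are truthful because offers are proper. Write $q(R)=\mathbb E_{\sigma\sim q}R(\sigma)$ and

$$g_k(R)=q_k(R)-c_k,\qquad U(R)=\max_kg_k(R),\qquad h_k(R)=q_k(u-R).$$

Here $U$ is the agent's utility, which is $1$-Lipschitz in the sup norm, and $h_k$ is the principal's profit. We compare belief distributions by $\|q-f\|=\sup_{S\in\mathcal S}|q(S)-f(S)|$.

The agent is myopic and *$\delta$-rational*: $g_{k_t}(R_t)$ is within $\delta$ of the largest value of $U$ on the menu. Otherwise his choice is arbitrary. The case $\delta=0$ is exact best response.

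### 2.2 Online Learning with Menus

The principal knows neither the $q_k$ nor the $c_k$. Her benchmark and regret are

$$\mathrm{OPT}=\max\{h_k(S):S\in\mathcal S,\ g_k(S)=U(S)\},\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-h_{k_t}(R_t)\big).$$

Let $(S^*,k^*)$ attain the maximum. A wage does not affect effort, and an exactly rational agent best responds to the offer he signs. So $\mathrm{OPT}$ is also the best profit of any menu under full information. One round contributes at most $4$ to the regret.

Profit can be read off from the agent's utility. For $\epsilon\in[0,1]$ let $S_\epsilon=(1-\epsilon)S+\epsilon u$, and for $\epsilon>0$ let

$$\pi_\epsilon(S)=\big(U(S_\epsilon)-U(S)\big)/\epsilon .$$

**Lemma 2.1.** *We have $\pi_\epsilon(S^*)\ge\mathrm{OPT}$. If $g_k(S_\epsilon)\ge U(S_\epsilon)-\eta$, then $h_k(S_\epsilon)\ge\pi_\epsilon(S)-\epsilon-\eta/\epsilon$. In particular, $\pi_\epsilon\le\mathrm{OPT}+\epsilon$ on $\mathcal S$.*

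*Proof.* For every $k$ we have $g_k(S_\epsilon)-g_k(S)=\epsilon h_k(S)$. Applying this to $(S^*,k^*)$ gives the first claim. Under the hypothesis of the second, it gives $h_k(S)\ge\pi_\epsilon(S)-\eta/\epsilon$, while $h_k(S_\epsilon)=(1-\epsilon)h_k(S)\ge h_k(S)-\epsilon$. The last claim follows by taking $\eta=0$. ∎

## 3 The Menu-Clock Algorithm

### 3.1 Algorithm Overview

By Lemma 2.1 it suffices to approximate $U$ up to an additive constant. The algorithm maintains three objects:

- an *anchor* $A$, which is an offer of small regret;
- a set $D\subseteq\mathcal S$ that contains $S^*$ and on which $V:=U-U(A)$ is nonpositive;
- a known function $L\le V$ on $D$.

Since $V\le0$ on $D$, nonnegative wages can make any rule in $D$ compete with the anchor. The algorithm alternates between a clock procedure, which improves $L$, and a re-anchoring step, which improves $A$.

### 3.2 Menus in Place of an Oracle

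A standard counting argument shows why the principal needs more than one offer. The lemmas of this subsection are proved in Appendix A.

**Lemma 3.1 (One offer is not enough).** *For every $T$ there is a family of instances with $K=2$ on which every principal who posts one offer per round has worst-case regret at least $T/16$, even if she observes the actions.*

With a menu, the principal can ask the agent to forecast the distribution of his future belief. The score for this forecast must itself be a proper scoring rule, or he would distort his later report.

**Lemma 3.2 (Forecast scores).** *For every $\xi\in(0,1]$ there are rules $B_f\in\mathcal S$, indexed by the distributions $f$ on $\Delta(\Omega)$, such that $q(B_q-B_f)\ge0$ for all $q,f$, and*

$$q(B_q-B_f)\le\frac{\xi^4}{128d^2}\quad\Longrightarrow\quad\|q-f\|\le\xi .$$

**Lemma 3.3 (Queries).** *Let $\eta\in(0,1]$ and $\delta\le(\eta/4)^5/d^2$. For every nonempty set $Q$ of offers there is a finite menu with the following property. The signed item identifies an offer $R\in Q$ and a forecast $f$, and the agent's action $k$ satisfies*

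$$g_k(R)\ge\sup_QU-\eta,\qquad\|q_k-f\|\le\eta .$$

*The profit of the round is at least $h_k(R)-\eta$. If $Q$ uses no wages, neither does the menu.*

We call such a round $\mathrm{Query}(Q)$ and say that it *returns* $(R,f)$.

### 3.3 Menu-Clock Algorithm

**Running the Clock.** The following procedure reduces the error of $L$ from $\beta$ to $\beta'$.

> **Algorithm 1:** $\mathrm{Clock}(\beta,\beta')$
>
> Set $\tau=\beta'/3$ and $e=\beta$. While $e>\beta'$:
> 1. Set $z=e-\tau$. Query the set consisting of $A$ and all offers $S+w$ with $S\in D$ and $w=-L(S)-z\ge0$.
> 2. If $A$ is returned, set $e\leftarrow e-\tau/2$.
> 3. If another offer $S+w$ is returned with forecast $f$, set $L\leftarrow\max\{L,\ell\}$, where $\ell(\cdot)=L(S)+z+f(\cdot)-f(S)-3\eta$.

**Lemma 3.4 (Clock).** *Suppose that $A$ pays at most $3/2$, that $V\le0$ and $0\le V-L\le\beta$ on $D$, and that $18\eta\le\beta'\le\beta\le1$. Then Algorithm 1 uses wages in $[0,2]$ and ends with $0\le V-L\le\beta'$ on $D$. The anchor is returned at most $6\beta/\beta'$ times, and other offers are returned at most $K$ times.*

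**Re-anchoring.** Suppose that $L$ has error at most $\epsilon^2$. For each $S\in D$ with $S_\epsilon\in D$, put $\hat\pi(S)=(L(S_\epsilon)-L(S))/\epsilon$. Let

$$C=\{S:\hat\pi(S)\ge\sup\hat\pi-3\epsilon\}.$$

Among these nearly optimal rules we take one that is nearly the most generous to the agent, namely $\hat S\in C$ with $L(\hat S)\ge\sup_CL-\epsilon$. This choice keeps $S^*$ below the new anchor. The new objects are

$$A'=\hat S_\epsilon+5\epsilon,\qquad D'=\{S\in D:L(S)\le L(\hat S)+3\epsilon\},\qquad L'=L-L(\hat S_\epsilon)-5\epsilon-\epsilon^2 .$$

**Lemma 3.5 (Re-anchoring).** *Let $\epsilon\le1/10$ and $\eta\le\epsilon^2/18$. Suppose that $0\le V-L\le\epsilon^2$ on $D$ and that $S^*_\lambda\in D$ for all $\lambda\in[0,\epsilon]$. Put $V'=U-U(A')$. Then:*

1. *$S^*_\lambda\in D'$ for all $\lambda\in[0,\epsilon]$;*
2. *$V'\le0$ and $0\le V'-L'\le2\epsilon^2$ on $D'$;*
3. *a query that returns $A'$ has regret at most $12\epsilon$.*

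Both lemmas are proved in Appendix B.

> **Algorithm 2:** Menu-Clock (stopped after $T$ rounds)
> 1. Set $\epsilon_*=\max\{1/T,\,9(d^2\delta)^{1/10}\}$ and $\eta=\epsilon_*^2/18$. If $\epsilon_*>1/10$, post the zero rule in every round.
> 2. Let $A$ be the flat wage $1$. Set $D=\mathcal S$, $L\equiv-1$ and $\epsilon=\max\{K^{-1/2}/10,\,\epsilon_*\}$.
> 3. Run $\mathrm{Clock}(1,\epsilon^2)$ and re-anchor at accuracy $\epsilon$.
> 4. While $\epsilon>\epsilon_*$: let $\epsilon'=\max\{\epsilon^{3/2},\epsilon_*\}$, run $\mathrm{Clock}(2\epsilon^2,\epsilon'^2)$, set $\epsilon\leftarrow\epsilon'$, and re-anchor at accuracy $\epsilon$.
> 5. Run $\mathrm{Query}(\{A\})$ in all remaining rounds.

## 4 Theoretical Results

All implied constants are absolute.

**Theorem 4.1 (Minimax regret).** *Let $K\ge2$ and $T\ge1$.*

1. *On every instance with $K$ actions, Menu-Clock has*
$$\mathrm{Reg}(T)=O\big(K\log(2+\log_KT)+T(d^2\delta)^{1/10}\big).$$
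2. *For $\delta=0$, every randomized principal has regret $\Omega(\min\{T,K\log(2+\log_KT)\})$ on some instance with $K$ actions and $K$ states. This holds even if she knows every $q_k$ and observes the actions, and ties are broken in her favor.*

The two parts are proved in Appendices B and C. The regret is $O(K)$ whenever $T$ is polynomial in $K$, and the optimal rate persists for all $\delta\le d^{-2}T^{-10}$. If $K$ is unknown, running the algorithm with $2$ in place of $K$ gives $O(K\log(2+\log T))$ as the first term.

Wages allow total payments of up to $3$. The next result, proved in Appendix D, stays inside the class $\mathcal S$.

**Theorem 4.2 (No wages).** *For $T\ge2$, there is an algorithm that posts only subsets of $\mathcal S$, does not know $K$, and has regret $O(K\log T+T(d^2\delta)^{1/10})$.*

Hidden-action contract design is the case of a single decision and a deterministic belief $\sigma_k$ for each action, namely its outcome distribution. Then $\mathrm{OPT}$ is the profit of the best contract in $[0,1]^\Omega$. A menu can be replaced by the single proper scoring rule $\sigma\mapsto\max_RR(\sigma)$, since the report identifies a maximizing offer. In this case our results hold in the protocol of Chen et al., with no menu stage.

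**Corollary 4.3 (Contract design).** *Consider $K$ hidden actions, any finite number of outcomes, and $\delta=0$. Posting one proper scoring rule per round achieves regret $O(K\log(2+\log_KT))$ with payments in $[0,3]$, and $O(K\log T)$ with payments in $[0,1]$.*

**Corollary 4.4 (PAC guarantee).** *Let $\delta=0$ and $\epsilon\le\min\{1/K,10^{-4}\}$. Then $\Theta(K\log_K(1/\epsilon))$ rounds are necessary and sufficient to find an $\epsilon$-optimal scoring rule with probability at least $1/2$.*

Corollary 4.4 is proved in Appendix C. It uses $O(K/\log K)$ rounds per bit of accuracy, without an oracle or observed actions.

Finally, suppose that the task changes from round to round. An adaptive adversary reveals a context $x_t$. It determines a known state space of size at most $d$, a known utility, and an unknown instance $(q_k,c_k)_{k\le K}$. A *model* maps contexts to instances. A finite class $\mathcal F$ of models is *$\zeta$-accurate* if some $F^*\in\mathcal F$ gives every $q_k$ and $c_k$ to within $\zeta$ at every context. Regret is measured against the optimal rule of each round.

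**Theorem 4.5 (Contextual regret).**

1. *There is a constant $C_0$ such that, if $\delta,\zeta\le(dT)^{-C_0}$ and $|\mathcal F|\ge2$, regret $O(\sqrt{KT\log|\mathcal F|})$ is achievable.*
2. *For $K\ge4$ and every integer $1\le N\le T/K$, there is a class with $|\mathcal F|\le T^N$ on which every principal has regret $\Omega(\sqrt{KTN})$, even when $\delta=\zeta=0$.*

The proof is in Appendix E. By discretization, a class that is $O(1)$-Lipschitz in $P$ parameters from $[0,1]$ admits regret $O(\sqrt{KTP\log(dTP)})$.

## 5 Conclusion

When the agent chooses his scoring rule from a menu, the cost of learning depends only on the number of actions and, doubly logarithmically, on the horizon. Our results concern regret and not computation: the menus are finite but can be very large. They also rely on a myopic agent who knows his information structure. Open problems include efficient implementations, forward-looking agents, and the exact rate without wages.

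## A Proofs on Menus in Section 3.2

### A.1 Proof of Lemma 3.1

Let $m=2500T$ and draw $x\in\{0,1\}^m$ uniformly. A state is $(y,i,b)\in\{0,1\}\times[m]\times\{0,1\}$, the utility is $y$, and the agent learns the state exactly. The index $i$ is uniform under both actions.

- Working costs $1/4$ and gives $y=1$ and $b=x_i$.
- Shirking is free and gives an independent uniform $y$ and $b=1-x_i$.

Paying $1/4$ when $b=x_i$ shows that $\mathrm{OPT}\ge3/4$.

Fix an offer. Let $P$ and $P'$ be its average truthful payments at the states $(1,i,x_i)$ and $(1,i,1-x_i)$, respectively. Profit above $5/8$ requires $P<3/8$ and $P-1/4\ge P'/2$, and hence $P-P'>1/8$. By Hoeffding's inequality this has probability at most $e^{-m/1152}$.

Now fix all randomness other than $x$. Each round has at most four outcomes, given by the action and $b$, so at most $4^T$ offers can ever be posted. Since $4^Te^{-m/1152}<1/2$, with probability at least $1/2$ every round has regret at least $1/8$. ∎

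### A.2 Proof of Lemma 3.2

Let $s=\xi/(4d)$ and let $Z$ be a standard Gaussian in $\mathbb R^d$. Let $p_f$ be the density of $\sigma+sZ$ when $\sigma\sim f$. Define

$$\Lambda_f(x)=s^2\log\int\exp\Big(\frac{\langle x,y\rangle-\|y\|_2^2/2}{s^2}\Big)f(dy),\qquad H_f(\sigma)=\mathbb E\,\Lambda_f(\sigma+sZ).$$

The function $\Lambda_f$ is smooth and convex, and its gradient is an average of points of $\Delta(\Omega)$. The same holds for $H_f$.

On the simplex, Jensen's inequality gives $H_f\ge\Lambda_f\ge-1/2$. Since $\Lambda_f(x)\le\max_ix_i$, we also have $H_f\le1+sd\le3/2$. Therefore

$$B_f(\sigma,\omega)=\tfrac14\big(H_f(\sigma)+\langle\nabla H_f(\sigma),e_\omega-\sigma\rangle+\tfrac32\big)$$

takes values in $[0,1]$, where $e_\omega$ is the point mass at $\omega$. It is proper by convexity.

The difference $\Lambda_f-s^2\log p_f$ does not depend on $f$. By Pinsker's inequality,

$$q(B_q-B_f)=\tfrac{s^2}4\,\mathrm{KL}(p_q\,\|\,p_f)\ge\tfrac{s^2}2\,\mathrm{TV}(p_q,p_f)^2 .$$

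If the left side is at most $\xi^4/(128d^2)$, then $\mathrm{TV}(p_q,p_f)\le\xi/2$.

Every $S\in\mathcal S$ extends to a function $\mathbb R^d\to[0,1]$ that is $1$-Lipschitz in $\ell_1$. Adding the noise $sZ$ changes its expectation by at most $sd$. Hence $|q(S)-f(S)|\le\xi/2+2sd=\xi$. ∎

### A.3 Proof of Lemma 3.3

Put $\delta_0=(\eta/4)^5/d^2$ and take $B_f$ from Lemma 3.2 with $\xi=\eta$. For $R=S+w\in Q$ define

$$R^f=(1-\eta/4)S+(\eta/4)B_f+w .$$

Then $|R^f-R|\le\eta/4$, which gives the claim about profit.

The family of all $R^f$ is totally bounded. Post a finite $\delta_0$-net of it, and label each item with one pair $(R,f)$ that produces it. The agent's choice $(R^f,k)$ is $2\delta_0$-optimal within the whole family. Therefore

$$g_k(R)\ge\sup_QU-2\delta_0-\eta/2\ge\sup_QU-\eta .$$

Comparing his choice with $(R^{q_k},k)$ gives $q_k(B_{q_k}-B_f)\le8\delta_0/\eta=\eta^4/(128d^2)$. Hence $\|q_k-f\|\le\eta$. ∎

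## B Proof of the Upper Bound in Theorem 4.1

### B.1 Proof of Lemma 3.4

We show that $0\le V-L\le e$ on $D$ throughout. Given this invariant, every wage is at most $-V(S)+\tau\le3/2+1/3$.

Suppose that $A$ is returned. Every listed $S$ satisfies $V(S)-L(S)-z\le\eta$. Every unlisted $S\in D$ satisfies $V(S)-L(S)\le-L(S)<z$. Since $\eta\le\tau/6$, we get $V-L\le e-\tau/2$, as required. Each such round lowers $e$ by $\beta'/6$, so there are at most $6\beta/\beta'$ of them.

Suppose instead that another offer $S+w$ is returned and the agent takes action $k$. Put $V_k=g_k-U(A)$. Lemma 3.3 and the invariant give

$$z-\eta\le V_k(S)-L(S)\le z+\tau. \tag{1}$$

Since $\|q_k-f\|\le\eta$, it follows that $0\le V_k-\ell\le\tau+5\eta$ on $\mathcal S$. Thus the update preserves the invariant, and $V_k-L\le\tau+5\eta$ on $D$ from then on.

If action $k$ were later taken with a non-anchor offer, (1) would give $z\le\tau+6\eta\le2\tau$ in that round. This means $e\le\beta'$, contrary to the loop condition. So there are at most $K$ non-anchor rounds. ∎

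### B.2 Proof of Lemma 3.5

We have $|\hat\pi-\pi_\epsilon|\le\epsilon$ wherever $\hat\pi$ is defined, which includes $S^*$. By Lemma 2.1, $\hat\pi(S^*)\ge\mathrm{OPT}-\epsilon$ and $\sup\hat\pi\le\mathrm{OPT}+2\epsilon$. Hence $S^*\in C$ and $\pi_\epsilon(\hat S)\ge\mathrm{OPT}-5\epsilon$.

*Part 1.* For $\lambda\le\epsilon$,

$$L(S^*_\lambda)\le V(S^*)+\epsilon\le L(S^*)+2\epsilon\le L(\hat S)+3\epsilon .$$

*Part 2.* Note that $V'=V-V(\hat S_\epsilon)-5\epsilon$. On $D'$ we have $V\le L(\hat S)+4\epsilon\le V(\hat S_\epsilon)+5\epsilon$, so $V'\le0$. Moreover,

$$V'-L'=(V-L)-(V-L)(\hat S_\epsilon)+\epsilon^2\in[0,2\epsilon^2].$$

*Part 3.* If $A'$ is returned, the action is an $\eta$-best response to $\hat S_\epsilon$. By Lemmas 2.1 and 3.3, the profit is at least

$$\pi_\epsilon(\hat S)-\epsilon-\eta/\epsilon-5\epsilon-\eta\ge\mathrm{OPT}-12\epsilon. \qquad∎$$

### B.3 Summing the Regret

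If $\epsilon_*>1/10$, the regret is at most $T\le10\epsilon_*T$, which is within the bound.

Otherwise, the choice of $\epsilon_*$ ensures $\delta\le(\eta/4)^5/d^2$. Initially $-1\le V\le0$, so Lemma 3.4 applies to the first clock. Lemmas 3.4 and 3.5 then apply inductively to all later steps. The regret has three parts.

- The first clock takes at most $601K$ rounds.
- Each later clock has at most $12/\epsilon$ anchor rounds of regret at most $12\epsilon$, and at most $K$ other rounds. It costs at most $144+4K$.
- Step 5 costs at most $12\epsilon_*T$.

The accuracy starts at $\max\{K^{-1/2}/10,\epsilon_*\}$ and is raised to the power $3/2$ until it reaches $\epsilon_*\ge1/T$. So there are $O(\log(2+\log_KT))$ clocks. ∎

## C Proof of the Lower Bound in Theorem 4.1

**The instances.** Let $n=K-1$ and $\Omega=\{0,1,\dots,n\}$. There is one decision, with utility $\mathbf 1[\omega\ne0]$. Beliefs are deterministic.

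- Action $0$ has belief $\sigma_0$ uniform on $[n]$ and cost $1/8$.
- Action $j\in[n]$ has belief $\sigma_j=(e_0+e_j)/2$ and cost $1/8-\theta_j$.

The vector $\theta\in[1/16,1/8]^n$ is unknown, and $\bar\theta$ denotes its average. Ties between actions favor the principal and then the smaller index. Given his action, the agent signs the first best offer in the menu.

Pay $4\bar\theta-2\theta_j\in[0,1]$ in state $j$ and nothing in state $0$. All actions are then tied, so $\mathrm{OPT}\ge1-2\bar\theta\ge3/4$. Call a round a *success* if action $0$ is taken, and a *failure* otherwise. A failure has regret at least $1/4$.

For a menu, let $y_k=\max_RR(\sigma_k)$ and $p_j=y_0-y_j$. The agent's advantage of action $j$ over action $0$ is $\theta_j-p_j$. If $R$ attains $y_0$, properness and nonnegativity give $y_j\ge R(\sigma_0,j)/2$. Averaging over $j$ gives $y_0\ge\frac2n\sum_jp_j$. A success has regret at least $y_0-2\bar\theta$. Hence in a success,

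$$\theta\le p\quad\text{and}\quad\text{regret}\ge\frac1n\sum_j(p_j-\theta_j). \tag{2}$$

Fix the principal's coins, and fix in advance the state that each action would produce in each round. Each menu is then a function of the past actions, which we call the *transcript*.

**A bound of order $\min\{T,K\}$.** Let the $\theta_j$ be independent and uniform on $\{1/16,1/8\}$. After each menu is posted, reveal the unrevealed coordinates in increasing order of $(p_j,j)$ until one equals $1/8$ or none remain. No action whose coordinate is still unrevealed can be chosen. So the revealed values determine the response, and the other coordinates stay independent and uniform.

Each round reveals at most two coordinates in expectation. Thus before any round $t\le\lceil n/8\rceil$, with probability at least $1/2$, at least $n/2$ coordinates are unrevealed. Condition on such a history.

- If some unrevealed $j$ has $p_j<1/8$, the round fails with probability at least $1/2$.
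- Otherwise the regret is at least $\frac1n\sum_{j\text{ unrevealed}}(1/8-\theta_j)$, whether or not the round fails. This has mean at least $1/64$.

Therefore $\mathrm{Reg}(T)\ge\min\{T,\lceil n/8\rceil\}/128$. This proves the theorem when $\log_KT<2^{10}$.

**Long horizons.** Now let $\rho=\lfloor\log_2\log_KT\rfloor\ge10$ and draw $\theta$ uniformly from $[1/16,1/8]^n$. Computing the volume of a simplex shows that, for any fixed $p$,

$$\Pr\Big[\theta\le p,\ \frac1n\sum_j(p_j-\theta_j)\le\epsilon\Big]\le\frac{(16n\epsilon)^n}{n!}\le(44\epsilon)^n. \tag{3}$$

We may assume that the expected regret is at most $n\rho$. Then the event $E$ that the total regret is at most $4n\rho$ has probability at least $3/4$.

For each integer $r\in[\rho/2,\rho]$ let $N_r=K^{2^r}$. Then $2^{32}\le N_r\le T$ and $4n\rho\le N_r^{1/2}$. Define

$$Z_r=\sum_{t\le N_r:\ t\text{ is a failure}}\log(nt^2).$$

On $E$, one of the first $N_r$ rounds has regret at most $N_r^{-1/2}$, and that round is a success. Let $p^-$ be the coordinatewise minimum of $p$ over the successes among these rounds. It is determined by the transcript. By (2), the event in (3) holds with $p=p^-$ and $\epsilon=N_r^{-1/2}$. So each transcript of length $N_r$ occurs together with $E$ with probability at most $(44N_r^{-1/2})^n\le N_r^{-n/4}$.

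The sum of $\exp(-Z_r)$ over all transcripts of length $N_r$ equals $\prod_{t\le N_r}(1+t^{-2})<4$. Hence at most $4N_r^{n/8}$ transcripts have $Z_r\le\frac n8\log N_r$. It follows that

$$\Pr\big[Z_r>\tfrac n8\log N_r\big]\ge\tfrac34-4N_r^{-n/8}\ge\tfrac12 .$$

Summing over $r$ gives $\mathbb E\sum_rZ_r/\log N_r\ge n\rho/32$.

A failure in round $t$ contributes at most $3$ to the first term with $N_r\ge t$. Its contribution halves in each later term, so it contributes at most $6$ in total. The expected number of failures is therefore at least $n\rho/192$, and $\mathrm{Reg}(T)\ge n\rho/768$. ∎

**Proof of Corollary 4.4.** For the upper bound, keep the initial anchor and $D=\mathcal S$, and take $\eta$ small enough. Run $\mathrm{Clock}(\beta,\beta/K)$ repeatedly, at a cost of at most $7K$ rounds each, until the error is at most $(\epsilon/12)^2$. Re-anchor at accuracy $\epsilon/12$ and output the rule in $A'$.

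For the lower bound, draw $\theta$ uniformly as above. After $N$ rounds there are at most $K^N$ possible outputs. By (2) and (3), each is $\epsilon$-optimal with probability at most $(44\epsilon)^n\le\epsilon^{n/2}$. So $K^N\epsilon^{n/2}\ge1/2$ is necessary. ∎

## D Proof of Theorem 4.2

Take $\epsilon=\epsilon_*$ and $\eta=\epsilon^2/18$ as in Algorithm 2. As before, we may assume $\epsilon\le1/10$. In this appendix $V=U-U(0)$ and $V_k=g_k-U(0)$. Then $0\le V\le1$ on $\mathcal S$, and $V(t)=t$ for every constant $t\in[0,1]$.

**Adding a plane.** Suppose that a query returns $(S,f)$ and the action is $k$. Bisection on $t$ with $\mathrm{Query}(\{S,t\})$ finds $v\in[V(S)-3\eta,V(S)]$ in $O(\log(1/\eta))$ rounds. Since $V(S)-\eta\le V_k(S)\le V(S)$, the *plane*

$$\ell(\cdot)=v+f(\cdot)-f(S)-3\eta$$

satisfies $0\le V_k-\ell\le8\eta$ on $\mathcal S$.

Let $L$ be the maximum of the planes added so far. Start with the planes from $\mathrm{Query}(\{0\})$ and $\mathrm{Query}(\{u\})$. Then $L\ge-9\eta$ and $L(u)\ge V(u)-9\eta$.

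**Testing a level.** Call $t$ *certified* if $L(S)\le t$ implies $V(S)\le t+11\eta$. This property persists as $L$ grows, and it is automatic if $t+10\eta\notin[0,1]$.

Otherwise, query $\{S:L(S)\le t\}$ together with the constant $t+10\eta$. If the constant is returned, $t$ is certified. If another rule $S$ is returned with action $k$, then $V_k(S)\ge L(S)+9\eta$. So $k$ has no plane yet, and we add one. In total there are at most $K+1$ planes.

**The algorithm.** While some plane $\ell$ is unsettled, do the following.

1. If $\ell<L$ everywhere, settle $\ell$ without a record.
2. Otherwise let $S^\ell$ minimize $\ell$ on $\{S:\ell(S)=L(S)\}$, and put $t_\ell=\ell(S^\ell)$. Test the levels $t_\ell$ and $t_\ell-\epsilon$. If no plane is added, settle $\ell$ and record $(S^\ell,t_\ell)$.

Each iteration adds or settles a plane, so this takes $O(K\log(1/\eta))=O(K\log T)$ rounds. Afterwards, choose the recorded plane that maximizes $\ell(u)-t_\ell$ and post $S^\ell_\epsilon$ in every round.

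**Correctness.** From now on $L$ is the final function. If $\ell(S)=L(S)$, the same equality held when $\ell$ was settled. Hence

$$\ell(S)=L(S)\quad\Longrightarrow\quad\ell\text{ is recorded and }t_\ell\le L(S). \tag{4}$$

Put $t^*=V(S^*)$ and $W^*=V_{k^*}(u)$, so that $\mathrm{OPT}=W^*-t^*$. Call a plane *high* if $\ell(u)\ge W^*-\epsilon$. Applying (4) at $u$ gives a recorded high plane with $t_\ell\le L(u)$. Let $\ell$ be a recorded high plane with the least $t_\ell$. We claim that $t_\ell\le t^*+2\epsilon$.

Suppose not. Then $t=t_\ell-\epsilon$ is certified and $L(S^*)+\epsilon\le t^*+\epsilon<t<L(u)$. By continuity, $L(S^*_\lambda)=t$ for some $\lambda\in[0,1]$. Since $t\le V(S^*_\lambda)\le t^*+\lambda$, we have $\lambda>\epsilon$.

Let $\ell'$ attain $L$ at $S^*_\lambda$. The affine function $\ell'-V_{k^*}$ is at most $0$ at $S^*$. Because $t$ is certified, it is at least $-11\eta$ at $S^*_\lambda$. It is therefore at least $-11\eta/\epsilon\ge-\epsilon$ at $u$. So $\ell'$ is high, and (4) gives $t_{\ell'}\le t<t_\ell$. This contradiction proves the claim.

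The chosen plane thus has $\ell(u)-t_\ell\ge\mathrm{OPT}-3\epsilon$. Since $t_\ell$ is certified,

$$\pi_\epsilon(S^\ell)\ge\frac{\ell(S^\ell_\epsilon)-t_\ell-11\eta}{\epsilon}\ge\mathrm{OPT}-4\epsilon .$$

By Lemma 2.1, each remaining round has regret at most $6\epsilon$. ∎

## E Proof of Theorem 4.5

Set $\epsilon=1/T$, $\alpha=\epsilon^2$ and $\eta=(\alpha/5)^5/d^2$. For large enough $C_0$, we have $\zeta\le\eta/8$ and Lemma 3.3 applies with accuracy $\eta/2$. Its two displayed inequalities then hold with accuracy $\eta$ for the model $F^*$.

Shift the costs of each model $F$ so that its utility function satisfies $U_F(0)=0$. Then $0\le U_F\le1$ on $\mathcal S$.

### E.1 A Short Certificate

**Lemma E.1.** *Let $U_0$ be the utility function of an instance with $K$ actions. There are at most $K$ test rules with the following property. If the utility function $U$ of any instance satisfies $U\le U_0+7\eta$ on $\mathcal S$ and $U\ge U_0-10\eta$ at the test rules, then $U\ge U_0-5\alpha$ on $\mathcal S$.*

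*Proof.* Let $q_k,c_k,g_k$ refer to $U_0$, and take $B_f$ from Lemma 3.2 with $\xi=\alpha$. Call $k$ *exposed* if, for some $S\in\mathcal S$, it maximizes

$$(1-\alpha)q_k(S)+\alpha q_k(B_{q_k})-c_k .$$

This objective is within $\alpha$ of $g_k(S)$. So the maximum of $g_k$ over exposed $k$ is at least $U_0-2\alpha$ everywhere.

For each exposed $k$, fix such an $S$ and write $S^f=(1-\alpha)S+\alpha B_f$. The test rule for $k$ is $S^{q_k}$. Since $q_j(B_f)\le q_j(B_{q_j})$ for all $j$, we have $U_0(S^f)\le g_k(S^{q_k})$ for every $f$.

Let $(q,c)$ be a best response to $S^{q_k}$ in the other instance. The hypotheses give

$$q(S^{q_k})-c\ge g_k(S^{q_k})-10\eta,\qquad q(S^q)-c\le g_k(S^{q_k})+7\eta .$$

Subtracting gives $q(B_q-B_{q_k})\le17\eta/\alpha\le\alpha^4/(128d^2)$, so $\|q-q_k\|\le\alpha$. The first inequality now yields $U\ge q(\cdot)-c\ge g_k-2\alpha-10\eta$ on $\mathcal S$. Take the maximum over exposed $k$. ∎

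### E.2 The Upper Bound

We maintain a set $\mathcal G\ni F^*$ of surviving models, initially $\mathcal F$. Fix the current context, let $\mu$ be uniform on $\mathcal G$, and put $\gamma=1/(8K)$.

For a forecast $f$, let $c_F(f)$ be the least cost of an action of $F$ whose belief distribution is within $\eta$ of $f$. Set $c_F(f)=\infty$ if there is no such action. Define

$$\hat c(f)=\min\{c\in[0,\infty]:\mu(c_F(f)\le c)\ge1-\gamma\},\qquad L(S)=\max\Big\{0,\ \sup_f\big(f(S)-\hat c(f)\big)\Big\}.$$

Then $0\le L\le1$, and $\mu(c_F(f)\ge\hat c(f))>\gamma$ for every $f$.

**Most models lie above $L$.** We claim that

$$\mu(U_F\ge L-3\eta\text{ on }\mathcal S)\ge3/4. \tag{5}$$

The function $\hat c$ takes finitely many values. Choose $f_1,f_2,\dots$ greedily, each minimizing $\hat c$ among the forecasts that have finite $\hat c$ and are more than $2\eta$ from the earlier choices. An action is within $\eta$ of at most one $f_i$, so there are at most $K/(1-\gamma)\le2K$ choices.

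By a union bound, at least $3/4$ of the models satisfy $c_F(f_i)\le\hat c(f_i)$ for all $i$. For any $f$ with finite $\hat c(f)$, the first $f_i$ within $2\eta$ of $f$ has $\hat c(f_i)\le\hat c(f)$. Each of these models therefore has an action within $3\eta$ of $f$ that costs at most $\hat c(f)$. This proves (5).

**The upper test.** Query the flat wage $1+3\eta$ together with all offers $S+(1-L(S))$, $S\in\mathcal S$.

- If the flat wage is returned, then $U_{F^*}\le L+4\eta$ on $\mathcal S$. Delete every model that violates this.
- Otherwise the returned rule $S$, the forecast $f$ and the action $k$ satisfy $f(S)-c_k\ge L(S)+\eta$, where $c_k$ is the cost in $F^*$. Hence $c_{F^*}(f)<\hat c(f)$. Delete every model with $c_F(f)\ge\hat c(f)$. This removes more than a fraction $\gamma$ of $\mathcal G$.

**The lower test.** Let $\mathcal C=\{F\in\mathcal G:L-3\eta\le U_F\le L+4\eta\text{ on }\mathcal S\}$. If $\mathcal C$ is nonempty, let $U_0$ be the utility function of one member. Every member is within $7\eta$ of $U_0$.

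Choose a test rule $S$ of Lemma E.1 uniformly at random. Query $S+9\eta$ together with the flat wage $U_0(S)$. If the flat wage is returned, then $U_{F^*}(S)\le U_0(S)-8\eta$, and we delete all of $\mathcal C$. The flat wage must be returned whenever $U_{F^*}(S)<U_0(S)-10\eta$.

**The algorithm.** Let $\kappa=\sqrt{K\log|\mathcal F|/T}$. We may assume $\kappa\le1/2$, since otherwise the bound is trivial.

If $\mu(\mathcal C)<1/2$, run the upper test. Otherwise run each of the two tests with probability $\kappa$. With the remaining probability, post $S_\epsilon$, where $S$ maximizes the function $\pi_\epsilon$ computed from $U_0$.

**Analysis.** Call a round *good* if $\mu(\mathcal C)\ge1/2$ and $|U_{F^*}-U_0|\le5\alpha$ on $\mathcal S$. In a good round, the true $\pi_\epsilon$ is within $12\epsilon$ of the one computed from $U_0$. By Lemma 2.1, the round has expected regret $O(\kappa+\epsilon)$.

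Any other round falls into one of three cases.

1. $\mu(\mathcal C)<1/2$. By (5), at least a quarter of the models violate $U_F\le L+4\eta$. The upper test deletes at least a fraction $\gamma$, whatever it returns.
2. $\mu(\mathcal C)\ge1/2$ and $U_{F^*}>L+4\eta$ somewhere. The upper test cannot return the flat wage, so it deletes at least a fraction $\gamma$.
3. Otherwise $U_{F^*}\le U_0+7\eta$ everywhere and $U_{F^*}<U_0-5\alpha$ somewhere. By Lemma E.1, the lower test deletes at least half of $\mathcal G$ with probability at least $1/K$.

In each case $\log|\mathcal G|$ falls by at least $\kappa\gamma$ in conditional expectation. Since $F^*$ is never deleted, the expected number of such rounds is at most $8K\log|\mathcal F|/\kappa$. The total regret is

$$O\big(\kappa T+1+K\log|\mathcal F|/\kappa\big)=O\big(\sqrt{KT\log|\mathcal F|}\big). \qquad∎$$

### E.3 The Lower Bound

Let $n=\lfloor K/2\rfloor$, and use the state space $\{0,\dots,n\}$ with the utility and tie-breaking of Appendix C. In the *default* instance, each $j\in[n]$ has two actions:

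- work $j$, with belief $e_j$ and cost $1/8$;
- shirk $j$, with belief $(e_0+e_j)/2$ and cost $0$.

If $K$ is odd, add an action too costly ever to be chosen. Inducing work with payment $y$ requires $y-1/8\ge y/2$. So the default optimum is $3/4$, while shirking yields profit at most $1/2$.

*Variant $j$* raises the cost of shirk $j$ to $4$. Paying $1/8$ in state $j$ shows that its optimum is at least $7/8$. A menu receives the same response in variant $j$ as in the default instance, unless the default response is shirk $j$.

Let $b=\lfloor\sqrt{T/(nN)}\rfloor\ge1$, and let the context be the round number. Form $N$ segments, each consisting of $b$ blocks of $nb$ rounds. A model chooses one pair $(i,j)\in[b]\times[n]$ per segment. It uses variant $j$ in block $i$ and the default instance elsewhere. There are $(nb)^N\le T^N$ models, and we draw one uniformly.

Fix a segment, the history before it, and all randomness other than the model. Consider the run in which the whole segment is default. Say that this run *hits* $(i,j)$ when shirk $j$ is taken in block $i$. Number the $nb$ pairs in the order of their first hits, with the pairs never hit coming last.

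The true run agrees with the default run until the true pair is hit. Suppose that this pair has number $r$.

- If it is hit, at least $r-1$ shirking rounds came earlier, each with regret at least $1/4$.
- If it is never hit, its block has regret at least $nb/8$.

In both cases the segment has regret at least $(r-1)/8$. Averaging over $r$ and summing over segments gives

$$\mathrm{Reg}(T)\ge N(nb-1)/16=\Omega\big(\sqrt{KTN}\big). \qquad∎$$
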